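\documentclass[12pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbb}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\newtheorem{tem}{Theorem}
\newtheorem{lem}[tem]{Lemma}
\newtheorem{cor}[tem]{Corollary}

\begin{document}

\title[Realizability as Local Matrix Completion]{Realizability of Polytopes as a Local Matrix Completion Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dobbins characterized the facet-vertex incidences of polytopes by conditions on a lattice together with a low rank matrix completion. We show that both are needed only on certain critical faces. If every vertex misses a bounded number of facets, these faces have bounded size, whatever the dimension. If the bound is 3, we remove the matrix altogether: the diamond condition suffices, apart from one excluded face. In particular, a cellular sphere in which every facet misses at most 3 vertices is polytopal.
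\end{abstract}
\maketitle

\section{Introduction}

Which relations record the incidences between the facets and vertices of a polytope? In dimension 3, Steinitz's theorem gives a combinatorial answer \cite{steinitz}. In general dimension, Dobbins gave an answer with a combinatorial half and an algebraic half \cite[Theorems 1 and 5]{dobbins}, building on work of Robertson \cite{robertson} and D\'iaz \cite{diaz}. A relation comes from a $d$-polytope exactly when its lattice is flag connected, diamond, and of rank $d+1$, and the relation is the zero pattern of a nonnegative matrix of rank $d+1$. Both halves are global. The lattice can be exponentially larger than the relation, and the rank condition involves minors of order $d+2$.

Later criteria are global as well. Gouveia, Grappe, Kaibel, Pashkovich, Robinson, and Thomas characterized the relevant matrices by comparing the cone generated by the columns with the nonnegative part of their span \cite{slack}. Gouveia, Macchia, Thomas, and Wiebe modeled the realizations of a polytope by the ideal of $(d+2)$-minors \cite{space}. The related criterion of Joswig and Ziegler for a list of facets and vertices to be complete uses the homology of a complex of possibly exponential size \cite{jz}.

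Our first result, Theorem \ref{tem:local}, strengthens Dobbins's theorem. It drops flag connectivity and gradedness, keeps only one side of the diamond condition, and imposes this and the rank condition only on what we call the critical faces. Neither the dimension nor the rank of the whole matrix has to be prescribed. When each vertex misses at most $k$ facets, a critical face is generated by at most $k$ vertices and involves at most $k^2$ rows. For fixed $k$ this gives a system of polynomial size and bounded degree in every dimension.

Our second result, Theorem \ref{tem:three}, eliminates the algebraic half when $k\leq 3$. Such a relation is realizable if and only if its lattice is diamond and none of its faces is the hemi-dodecahedron. This is a theorem of Steinitz's kind with no bound on the dimension. The closest earlier results are those of Mani \cite{mani} and Kleinschmidt \cite{klein}, who proved that $(d-1)$-spheres with at most $d+3$ vertices are polytopal, in the simplicial and the general case respectively. Bagchi and Datta studied pseudomanifolds in the same range \cite{bd1,bd2}. With so few vertices, every facet misses at most 3 of them. We show that this consequence alone makes a sphere polytopal, although it allows the number of vertices to exceed $d$ by any amount. The number 3 is best possible, since there is a simplicial 3-sphere with 8 vertices that is not polytopal \cite{gs}.

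Section \ref{sec:def1} sets up the notation for Theorem \ref{tem:local}, which is proved in Section \ref{sec:local}. Section \ref{sec:def2} does the same for Theorem \ref{tem:three}, which is proved in Section \ref{sec:three}. Section \ref{sec:rem} determines the complexity of realizability for each fixed $k$ and says what is left open.

\section{Definitions}\label{sec:def1}

Let $\mc{R}\subset I\times J$ be a relation between finite nonempty sets. It is {\bf realizable} if some polytope has facets indexed by $I$, vertices indexed by $J$, and incidence $\mc{R}$. We count a point as a polytope whose only facet is empty. We identify each $j\in J$ with the set $\{i:(i,j)\notin\mc{R}\}$ of facets that it {\bf misses}, and we call these sets the {\bf vertices}. The {\bf codegree} is the largest size of a vertex. Transposing a relation corresponds to polarity, so each statement below has a counterpart with facets and vertices exchanged.

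A {\bf clutter} on $I$ is a family of nonempty, pairwise incomparable sets with union $I$. We call its members vertices too. An element $a\in I$ is {\bf redundant} if, for some $b\neq a$, every vertex containing $b$ contains $a$. A relation is {\bf reduced} if its vertices are distinct and form a clutter on $I$ with no redundant element. Every realizable relation is reduced.

A {\bf face} of a clutter is a union of vertices, possibly empty. The faces form a lattice $\mc{L}$ under inclusion. This is the maxbiclique lattice of \cite{dobbins}, with $F$ corresponding to the biclique formed by $I\setminus F$ and the vertices inside $F$. We write $M_i$ for the union of the vertices that avoid $i$, and $\rho(F)$ for the length of a longest chain of faces from $\emptyset$ to $F$. A lattice is {\bf diamond} if it is graded and each interval of rank 2 has 4 elements, and a clutter is diamond if its lattice is.

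Let $u$ be a vertex, and let $X$ be an inclusion-minimal set of vertices other than $u$ whose union contains $u$. We call the union of any such $X$ a {\bf critical face}. Minimality gives $|X|\leq |u|$, so in codegree $k$ a critical face has at most $k^2$ elements.

A {\bf filled matrix} $N$ has, for each vertex $v$, a column $N_v\in\mb{R}^I_{\geq 0}$ with support $v$. Up to sign, this is a filled 0-incidence matrix in the sense of \cite{dobbins}. For a face $F$, let $N[F]$ be the submatrix with rows $i\in F$ and columns $v\subset F$, and let $C_F\subset\mb{R}^I$ be the cone generated by the $N_v$ with $v\subset F$. We say $N$ is {\bf complete} on $F$ if
\[ C_F=\spn(C_F)\cap\mb{R}^I_{\geq 0}. \]
A type $\mc{R}$ cone is the cone over a polytope realizing $\mc{R}$. A {\bf facet-ray matrix} of such a cone lists the values of nonnegative linear functionals defining its facets on generators of its extreme rays.

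\section{Realizability and Critical Faces}\label{sec:local}

We begin with the criterion for arbitrary relations.

\begin{tem}\label{tem:local}
A reduced relation $\mc{R}$ is realizable if and only if it has a filled matrix $N$ such that every critical face $F$ satisfies the following.
\begin{enumerate}
\item No interval of $\mc{L}$ below $F$ has exactly 3 elements.
\item $\rank N[F]\leq\rho(F)$.
\end{enumerate}
Moreover, for such $\mc{R}$, the filled matrices that satisfy (2) on all critical faces are exactly the facet-ray matrices of type $\mc{R}$ cones.
\end{tem}

Up to positive scaling of rows and columns, these matrices therefore parameterize the projective moduli space of $\mc{R}$ \cite{dobbins,space}. Dobbins's hypotheses imply ours. Indeed, if $\mc{L}$ is diamond and $\rank N=\rho(I)$, then $\rank N[F]=\rho(F)$ for every face, because the rank of $N[F]$ increases strictly along a maximal chain.

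We use three lemmas. The first is essentially the cone generating condition of \cite{slack}.

\begin{lem}\label{lem:complete}
For a filled matrix $N$ of a clutter, $F\mapsto C_F$ is an order embedding of $\mc{L}$ in the face lattice of $C_I$, and it is an isomorphism if $N$ is complete on $I$. For a reduced relation $\mc{R}$, a filled matrix is a facet-ray matrix of a type $\mc{R}$ cone if and only if it is complete on $I$.
\end{lem}

\begin{proof}
The columns are nonnegative, so $C_F=C_I\cap\mb{R}^F$ is a face of $C_I$. We recover $F$ as the union of the supports of the points of $C_F$, which gives the embedding. If $N$ is complete on $I$, every face of $C_I$ has the form $C_I\cap\mb{R}^S$. This equals $C_F$ for the union $F$ of the vertices inside $S$.

Every proper face lies in some $M_i$, and for a reduced relation the $M_i$ are pairwise incomparable, so they are the coatoms of $\mc{L}$. Thus, if $N$ is complete, its columns generate the extreme rays of $C_I$ and the coordinates define its facets. Conversely, the facet functionals of a type $\mc{R}$ cone map it onto the nonnegative part of a linear subspace, and they map its generators to the columns of the facet-ray matrix.
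\end{proof}

The second lemma adapts the flag argument of \cite[Lemma 3]{dobbins}.

\begin{lem}\label{lem:flags}
If a nonempty face $F$ satisfies (1) and (2), then $N$ is complete on $F$.
\end{lem}

\begin{proof}
Let $r=\rank N[F]=\dim C_F$. The interval $[\emptyset,F]$ embeds in the face lattice of $C_F$, which has rank $r\leq\rho(F)$. So a longest chain maps to a flag of $C_F$. Suppose a chain $G_0\subset\dots\subset G_r$ maps to a flag, and let $0<i<r$. By (1), the interval $[G_{i-1},G_{i+1}]$ has a fourth element. Its image is the other face of $C_F$ between the images of $G_{i-1}$ and $G_{i+1}$. Hence the flags in the image are closed under adjacency. The flag graph of a polytope is connected, so every face of $C_F$ is in the image.

In particular, each facet of $C_F$ is $C_G$ for some face $G\subsetneq F$. For $i\in F\setminus G$, the coordinate $x_i$ vanishes on this facet but not on $C_F$. The inequalities $x_i\geq 0$ therefore cut out $C_F$ in its span.
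\end{proof}

The third lemma passes from the critical faces to the whole matrix.

\begin{lem}\label{lem:helly}
A filled matrix that is complete on every critical face is complete on $I$.
\end{lem}

\begin{proof}
Write $C=C_I$. We first claim that if $x\in C$, $t\geq 0$, and $x-tN_u\geq 0$ for a vertex $u$, then $x-tN_u\in C$. Since $C$ is closed, there is a largest $s\in[0,t]$ with $x-sN_u\in C$. Suppose $s<t$, and write
\[ x-sN_u=\sum_v\lambda_vN_v,\qquad \lambda_v\geq 0. \]
The choice of $s$ forces $\lambda_u=0$. The sum is at least $(t-s)N_u$ in each coordinate, so the union of the vertices with $\lambda_v>0$ contains $u$. Choose a minimal set $X$ of them whose union $F$ contains $u$. Then $F$ is critical. For small $\varepsilon>0$, the vector
\[ \sum_{v\in X}\lambda_vN_v-\varepsilon N_u \]
is nonnegative and lies in $\spn(C_F)$, so it lies in $C_F$. Adding the remaining terms gives $x-(s+\varepsilon)N_u\in C$. This contradiction proves the claim.

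Now let $y\in\spn(C)$ be nonnegative, and write $y=x-\sum_ut_uN_u$ with $x\in C$ and $t_u\geq 0$. Subtract the terms from $x$ one at a time. Each intermediate vector is at least $y$, so by the claim each lies in $C$. Hence $y\in C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tem:local}]
If $N$ is a facet-ray matrix of a type $\mc{R}$ cone, then by Lemma \ref{lem:complete} the lattice $\mc{L}$ is diamond and $\rank N[F]=\dim C_F=\rho(F)$ for every face. Conversely, suppose (1) and (2) hold on the critical faces. Then $N$ is complete on these faces by Lemma \ref{lem:flags}, and on $I$ by Lemma \ref{lem:helly}. By Lemma \ref{lem:complete}, it is a facet-ray matrix of a type $\mc{R}$ cone.
\end{proof}

The bounds $k$ and $k^2$ cannot be lowered. For $k\geq 2$, the $k\times k$ {\bf grid} is the clutter whose vertices are the rows and columns of a $k\times k$ array. Their indicator vectors span the arrays $(\alpha_i+\beta_j)$. Such an array is nonnegative exactly when $\min\alpha+\min\beta\geq 0$, and then we can shift $\alpha$ and $\beta$ to make both nonnegative. So these vectors form a complete matrix of rank $2k-1$, and the grid is realized by the free sum of two $(k-1)$-simplices. In a proper face, each vertex has an element belonging to no other vertex of that face, so every filled matrix is complete on all proper faces. A generic filled matrix nevertheless has rank $2k$. The failure shows only on the critical face $I$, which has $k^2$ elements and needs $k$ vertices to generate it.

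\section{Definitions}\label{sec:def2}

We abbreviate $\{a,b,c\}$ to $abc$, and call vertices of size 2 and 3 {\bf pairs} and {\bf triples}. Distinct elements of $I$ are {\bf twins} if no vertex contains both and exchanging them preserves the clutter. A clutter is {\bf connected} if $I$ cannot be split into two nonempty parts with each vertex inside one part. It is {\bf irreducible} if it is connected and has neither twins nor redundant elements.

The {\bf residues} at a face $G$ are the minimal nonempty sets of the form $v\setminus G$, where $v$ is a vertex. The faces covering $G$ are obtained by adding one residue. The {\bf excess} of a face $F$ is $|F|-\rho(F)$. In a diamond clutter, adding a residue $r$ raises the excess by $|r|-1$. So the excess is monotone, and a triple has excess 2.

A {\bf Gale diagram} of a clutter is a family of real vectors $(g_i)_{i\in I}$ such that the vertices are exactly the minimal supports of nonzero points of
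\[ K=\Big\{x\in\mb{R}^I_{\geq 0}:\ \sum_i x_ig_i=0\Big\}; \]
compare \cite[Lecture 6]{zieg}. Generators of the extreme rays of $K$ then form a filled matrix that is complete on $I$. Conversely, such a matrix gives a Gale diagram, namely the images of the unit vectors in $\mb{R}^I/\spn(C_I)$. By Lemma \ref{lem:complete}, the face lattice of $K$ is $\mc{L}$, and a reduced relation is realizable if and only if it has a Gale diagram. A rational diagram gives a rational polytope.

The {\bf join} of two polytopes corresponds to the product of their cones. A {\bf wedge} replaces a cone $K$ by $\{(x,t):x\in K,\ 0\leq t\leq\varphi(x)\}$, where the linear functional $\varphi$ is nonnegative and not identically zero on $K$. The {\bf hemi-dodecahedron} is the lattice of the clutter
\[ \mc{H}=\{123,\ 124,\ 135,\ 146,\ 156,\ 236,\ 245,\ 256,\ 345,\ 346\}. \]
It describes a projective plane with 10 vertices, 15 edges, and 6 pentagons.

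\section{Realizability without a Matrix}\label{sec:three}

In codegree 3 the criterion becomes purely combinatorial.

\begin{tem}\label{tem:three}
A reduced relation of codegree at most 3 is realizable if and only if its lattice is diamond and no interval $[\emptyset,F]$ is isomorphic to the hemi-dodecahedron.

Moreover, it then has a rational realization, built by joins and wedges from points, $d$-polytopes with $d+3$ facets, and free sums of two triangles.
\end{tem}

\begin{cor}\label{cor:sphere}
An Eulerian lattice in which each coatom lies above all but at most 3 atoms is the face lattice of a rational polytope. In particular, this holds for a regular cell decomposition of a sphere whose faces form a lattice and whose facets each miss at most 3 vertices.
\end{cor}

This reaches well beyond polytopes with few facets. Take any connected graph with $q$ nodes and minimum degree at least 2. Give each edge $e$ a variable $x_e\geq 0$ and each node $i$ two variables $y_i,y_i'\geq 0$, subject to $y_i+y_i'=\sum_{e\ni i}x_e$. This defines the cone over a $d$-polytope of codegree 3 that has $d+1+q$ facets and is not a join.

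We will reduce to irreducible clutters and show that, with two exceptions, these have excess 2. First we collect some consequences of the diamond condition.

\begin{lem}\label{lem:basic}
The following hold in a diamond clutter.
\begin{enumerate}
\item[(a)] For a vertex $v$ and a face $G$, the set $v\setminus G$ is a union of residues at $G$. Hence, for $G\neq I$, the residues at $G$ form a diamond clutter with lattice $[G,I]$.
\item[(b)] For a vertex $u$ and $x\notin u$, the set $u\cup\{x\}$ contains at most one vertex other than $u$.
\item[(c)] A triple $u$ lies in a largest face of excess 2, which we call its {\bf plane} $\Pi(u)$. An element $x\notin u$ belongs to $\Pi(u)$ exactly when $u\cup\{x\}$ contains a second vertex. Each triple lies in only one plane, and a vertex that is not contained in a given plane has at least two elements outside it.
\end{enumerate}
\end{lem}

\begin{proof}
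(a) In any diamond lattice, an element $F>G$ is the join $F'$ of the elements of $[G,F]$ that cover $G$. Otherwise, take a minimal $H\in[G,F]$ that is not below $F'$. The interval $[G,H]$ has rank at least 2, so $H$ covers two of its elements. Both are below $F'$, and hence so is their join $H$, a contradiction. Now take $F=G\cup v$.

(b) If there is a second vertex, then $u\cup\{x\}$ is a face covering $u$. It has rank 2, so it contains exactly two vertices.

(c) Adding all one-element residues to $u$ gives a face $\Pi(u)$ of excess 2. By (a), any face of excess 2 that contains $u$ is obtained by adding residues at $u$, and by monotonicity each of these has one element. So $\Pi(u)$ is the largest such face. If $v\subset\Pi(u)$ is a triple, then $\Pi(u)\subset\Pi(v)$, and maximality gives equality. A vertex with exactly one element outside $\Pi(u)$ would enlarge it without changing the excess.
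\end{proof}

The next lemma is our source of twins.

\begin{lem}\label{lem:swap}
In a diamond clutter, let $Z\cup\{a\}$ and $Z\cup\{a'\}$ be distinct vertices, where $Z\neq\emptyset$ and $a,a'\notin Z$. Let $w$ be a vertex that contains $a$ and is disjoint from $Z$. Suppose every vertex inside $w\cup Z\cup\{a'\}$ that meets $Z$ contains $Z$. Then $a'\notin w$, and $(w\setminus\{a\})\cup\{a'\}$ is a vertex.

In particular, if $za$ and $za'$ are distinct pairs, then $a$ and $a'$ are twins.
\end{lem}

\begin{proof}
By hypothesis the face $w\cup Z$ covers $w$, so its only vertices are $w$ and $Z\cup\{a\}$. This gives $a'\notin w$. At the face $G=Z\cup\{a'\}$, the set $\{a\}$ is a residue. By Lemma \ref{lem:basic}(a), each $b\in w\setminus\{a\}$ therefore lies in a vertex $w_b\subset(w\setminus\{a\})\cup G$.

Suppose $w_b$ meets $Z$. Then it contains $Z$, and it avoids $a'$ because it cannot properly contain the vertex $G$. So it is a third vertex inside $w\cup Z$, which is impossible. Thus $w_b\subset(w\setminus\{a\})\cup\{a'\}$. By Lemma \ref{lem:basic}(b), all the $w_b$ are the same vertex. This vertex is not a subset of $w$, so it equals $(w\setminus\{a\})\cup\{a'\}$.

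For $Z=\{z\}$, the hypothesis holds for every vertex $w\neq za$ that contains $a$, and likewise with $a$ and $a'$ exchanged.
\end{proof}

We can now identify the irreducible clutters.

\begin{lem}\label{lem:irred}
For an irreducible diamond clutter of codegree at most 3, either $|I|=1$, or $I$ is a plane, or the clutter is the $3\times 3$ grid.
\end{lem}

\begin{proof}
Assume $|I|>1$ and $I$ is not a plane. By connectivity no vertex has size 1, and by Lemma \ref{lem:swap} the pairs are disjoint from one another. There is a triple, since otherwise the clutter would be a single pair, whose elements are redundant.

\smallskip
\emph{Step 1. Let $\Pi$ be a plane, and let $Z\neq\emptyset$ be a set such that every vertex inside $\Pi\cup Z$ that meets $Z$ contains $Z$. Then $Z\cup\{a\}$ is a vertex for at most one $a\in\Pi\setminus Z$.}

Suppose $a$ and $a'$ both qualify. We show that every vertex $w\ni a$ avoids $a'$ and remains a vertex when $a$ is replaced by $a'$. By symmetry $a$ and $a'$ are then twins, a contradiction.

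If $w\subset\Pi$, then either $w=Z\cup\{a\}$ or Lemma \ref{lem:swap} applies. Since $a$ does lie in a vertex inside $\Pi$, we obtain a set $Y\subset\Pi\setminus\{a,a'\}$ such that $Y\cup\{a\}$ and $Y\cup\{a'\}$ are vertices. Pairs are disjoint, so $|Y|=2$.

If $w\not\subset\Pi$, then $w=apq$ with $p,q\notin\Pi$. We check that Lemma \ref{lem:swap} applies with $Y$ in place of $Z$. Let $s\subset Y\cup\{a,a',p,q\}$ be a vertex that meets $Y$. If $s\subset\Pi$, then $s$ is $Y\cup\{a\}$ or $Y\cup\{a'\}$ by Lemma \ref{lem:basic}(b). Otherwise $s=pqy$ with $y\in Y$, so $y\in\Pi(w)$. Then the triple $Y\cup\{a\}$ has at most one element outside $\Pi(w)$, so it lies in $\Pi(w)$. This gives $\Pi(w)=\Pi$, contrary to $w\not\subset\Pi$.

\smallskip
\emph{Step 2. Every plane $\Pi$ is a single triple.}

For $a\in\Pi$, let $S(a)$ be the set of vertices inside $\Pi$ that contain $a$. Call $a$ \emph{attached} if it lies in a vertex that is not inside $\Pi$. By connectivity some element is attached. We claim that for each attached $a$ there is an attached $b\neq a$ with $S(b)\subset S(a)$.

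Take a triple $axy$ with $x,y\notin\Pi$ and a vertex $w\in S(a)$. Let $G$ be the union of the vertices inside $\Pi$ that avoid $a$. Suppose $w\setminus G=\{a\}$. By Lemma \ref{lem:basic}(a) applied to $axy$, some vertex inside $G\cup\{x,y\}$ contains $x$. It has two elements outside $\Pi$ and is not a subset of $axy$, so it is $a'xy$ with $a'\in G$. This contradicts Step 1 for $Z=\{x,y\}$. Hence there is some $b\neq a$ in $w\setminus G$, and $S(b)\subset S(a)$. Since $a$ is not redundant, some vertex contains $b$ but not $a$. That vertex is not inside $\Pi$, which proves the claim.

Starting from any attached $a$ and repeating, we reach $b\neq c$ with $S(b)=S(c)\subset S(a)$. Every triple $u\subset\Pi$ contains $b$ and $c$. Otherwise it contains neither, and the second vertex inside $u\cup\{b\}$ contains $b$ but not $c$. By Step 1 for $Z=\{b,c\}$, there is only one triple $u\subset\Pi$, and $u\in S(b)\subset S(a)$. So $u$ contains every attached element. An element of $\Pi\setminus u$ would now lie in just one vertex, a pair, whose other element would be redundant. Thus $\Pi=u$.

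\smallskip
By Step 2 and Lemma \ref{lem:basic}(c), two triples share at most one element, and no pair meets a triple. By connectivity there are no pairs. Each element lies in at least two triples, since none is redundant. Say a face $G$ \emph{spans} $x\notin G$ if $\{x\}$ is a residue at $G$. Then
\begin{equation}\label{eq:span}
\text{if $G$ spans $x$, it spans every $y\notin G$ in a common triple with $x$.}
\end{equation}
Indeed, by Lemma \ref{lem:basic}(a), $y$ lies in a residue inside that triple which avoids $x$. A residue of size 2 would come from a different triple sharing two elements with it.

\smallskip
\emph{Step 3. There is no triangle, that is, no three triples that meet pairwise in three distinct elements.}

Suppose $u=abc$, $v=bpq$, $w=cps$ is a triangle. A triple has no residue of size 1, so each other triple that meets it gives a residue of size 2. The set $aqs$ is not a triple. If it were, then $pq$, $ps$, $qs$ would be residues at $u$, contradicting Lemma \ref{lem:basic}(b) for the clutter of residues.

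Let $t\neq u$ be any triple containing $a$. By the last remark, $t=axy$ with $y\notin v\cup w$. The face $v\cup w$ spans $a$, so by \eqref{eq:span} there is a triple $ygg'$ with $g\in\{b,q\}$ and $g'\in\{c,s\}$. The clutter of residues at $v$ contains the pairs $ac$, $cs$, and $yg'$. We apply Lemma \ref{lem:swap} to this clutter.

If $g'=c$, then $a$ and $y$ are twins there. A residue inside $t\setminus v$ that contains $a$ must then be $ax$. It can only come from $t$, which is impossible because $y\notin v$. So $g'=s$. Since $a$ and $s$ are twins at $v$, the set $ya$ is a residue at $v$, which means that $x\in v$. Exchanging the roles of $v$ and $w$ gives $g=q$ and $x\in w$. We conclude that every triple $t\neq u$ through $a$ has the form $apy$, where $y\notin v\cup w$ and $qsy$ is a triple.

Apply this conclusion to a triple other than $v$ through $q$. It yields a triple $asy'$ with $y'\notin u\cup w$. This triple passes through $a$, differs from $u$, and avoids $p$, a contradiction.

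\smallskip
\emph{Step 4. The clutter is the grid.}

Take a triple $u=abc$ and further triples $v_a,v_b,v_c$ through $a,b,c$. These three are pairwise disjoint by Step 3. For the same reason, distinct triples that meet both $v_b$ and $v_c$ are disjoint, so there are at most three of them. The face $v_b\cup v_c$ spans $a$, so by \eqref{eq:span} it spans every element of $v_a$. Hence there are exactly three such triples, they form a $3\times 3$ grid with $v_a,v_b,v_c$, and $v_b\cup v_c$ spans nothing outside $v_a$.

Any triple other than $u$ through $a$ could have served as $v_a$, so it consists of spanned elements and equals $v_a$. Thus $a$ lies in only two triples. The same argument applies to each element of the grid, and by connectivity the grid is the whole clutter.
\end{proof}

It remains to treat a single plane. This is the range of \cite{mani,klein,bd1,bd2}, and we do not claim it as new. We include a proof in the form we need. It uses the following theorem of Frankl and F\"uredi \cite[Theorem 1]{ff}. Suppose every 4 elements of a finite set contain either 0 or 2 members of a given family of triples. Then one of the following holds.
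\begin{itemize}
\item The elements can be placed on a circle, with no two antipodal, so that the members are the triangles containing the center.
\item The elements can be colored with $1,\dots,6$ so that the members are the triples whose colors form a member of $\mc{H}$.
\end{itemize}

\begin{lem}\label{lem:plane}
An irreducible diamond clutter of codegree at most 3 in which $I$ is a plane either is isomorphic to $\mc{H}$ or has a Gale diagram in $\mb{Q}^2$.
\end{lem}

\begin{proof}
No vertex has size 1, and the pairs are disjoint, so a pair has no residue of size 1. By Lemma \ref{lem:basic},
\begin{equation}\label{eq:plane}
\text{for a triple $u$ and $x\notin u$, exactly one other vertex lies in $u\cup\{x\}$.}
\end{equation}

If there are no pairs, the theorem of Frankl and F\"uredi applies. In its first case, we perturb the points to rational vectors. In its second case, no color is used twice, because there are no twins. If all six colors are used we have $\mc{H}$. Otherwise we are back in the first case, since $\mc{H}$ restricted to any five elements is given by the regular pentagon.

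Now let $pq$ be a pair. The clutter of residues at $pq$ has excess 1, so it is a graph on $I\setminus\{p,q\}$. An edge $x_0y_0$ of this graph already has excess 1, so every further element is a residue at that edge, and is therefore adjacent to $x_0$ or $y_0$. By Lemma \ref{lem:swap}, elements with a common neighbor are twins in this graph. So the graph is complete bipartite, say with sides $U$ and $D$. Below, $x,x'\in U$ and $y,y'\in D$ are distinct.

The face $\{p,q,x,y\}$ has rank 2, so exactly one of $pxy$, $xy$, $qxy$ is a vertex. Set $s(x,y)=1,0,-1$ accordingly. By Lemma \ref{lem:basic}(a), every vertex other than these and $pq$ has the form $xx'y$ or $xyy'$. We have
\begin{equation}\label{eq:sign}
xx'y\text{ is a vertex}\iff s(x,y)\,s(x',y)=-1,
\end{equation}
and likewise for $xyy'$. For the forward direction, apply \eqref{eq:plane} to $xx'y$ with $p$ and then with $q$. For the converse, if $pxy$ and $qx'y$ are vertices, apply \eqref{eq:plane} to $pxy$ with $x'$.

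Draw an arc $x\to y$ when $s(x,y)\geq 0$, and an arc $y\to x$ when $s(x,y)\leq 0$. Suppose $x\to y\to x'\to y'\to x$ is a directed cycle. If two consecutive signs on it are nonzero, we may assume by symmetry that $s(x,y)=1$ and $s(x',y)=-1$. Then \eqref{eq:sign} shows that $xx'y$ is a vertex, that $xy'$ or $xyy'$ is a vertex, and that $x'y'$ or $x'yy'$ is a vertex. This contradicts \eqref{eq:plane}. Otherwise, since pairs are disjoint, two opposite signs are zero and the other two are equal and nonzero. By symmetry, $xy$, $x'y'$, $qx'y$, $qxy'$ are vertices. Then $x'y'$, $qx'$, $qy'$ are residues at $xy$, contradicting Lemma \ref{lem:basic}(b).

So there is no directed cycle of length 4. There is no longer one either, because an arc between two elements three steps apart would shorten it to a cycle of length at least 4. Thus no arc with nonzero sign lies on a directed cycle. Ordering the strong components gives integers $\alpha_z$ such that $\alpha_x-\alpha_y$ has sign $s(x,y)$. Put
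\[ g_p=(-1,0),\quad g_q=(1,0),\quad g_x=(\alpha_x,1),\quad g_y=(-\alpha_y,-1). \]
A minimal positively dependent set in the plane has at most 3 elements. By the definition of $s$ and by \eqref{eq:sign}, these sets are exactly the vertices.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tem:three}]
The conditions are necessary, since the hemi-dodecahedron violates Euler's formula. For sufficiency, we show by induction on $|I|$ that every diamond clutter of codegree at most 3 without this face has a rational Gale diagram whose cone is built as stated. Redundant elements are allowed in the induction. The irreducible case follows from Lemmas \ref{lem:irred} and \ref{lem:plane} and the realization of the grid in Section \ref{sec:local}. Three cases remain.

If the clutter is disconnected, each component is a face. Take diagrams of the components and place them in complementary coordinate subspaces. This gives a join.

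If $a$ and $a'$ are twins, then $I\setminus\{a'\}$ is a face. Take a diagram of this face and set $g_{a'}=g_a$. No minimal positively dependent set contains both $a$ and $a'$, so we obtain a diagram of the whole clutter. Its cone is the wedge for the functional $x_a$.

Finally, suppose every vertex containing $b$ contains $a\neq b$. We claim that
\begin{equation}\label{eq:red}
\text{no vertex $v$ has $v\setminus M_a=\{a\}$.}
\end{equation}
Indeed, $b\notin M_a$, so by Lemma \ref{lem:basic}(a) some residue at $M_a$ contains $b$. It also contains $a$, so $\{a\}$ is not a residue. By \eqref{eq:red}, the map $F\mapsto F\setminus\{a\}$ is injective on faces. It preserves unions, so the sets $v\setminus\{a\}$ form a clutter with the same lattice. Take a diagram of this clutter, with cone $K$. Choose a rational functional $\varphi$ that is nonnegative on $K$ and vanishes exactly on the face corresponding to $M_a$. By \eqref{eq:red}, it is positive on the ray with support $v\setminus\{a\}$ exactly when $a\in v$. Adding a coordinate $x_a$ and the equation $x_a=\varphi(x)$ therefore gives a diagram of the original clutter, with a cone linearly isomorphic to $K$.
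\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sphere}]
Pass to the dual lattice, which is Eulerian and hence diamond. By the proof of Lemma \ref{lem:basic}(a) and its order dual, each element is a join of atoms and a meet of coatoms. Sending an element to the set of coatoms not above it thus identifies the lattice with that of a reduced relation of codegree at most 3. The hemi-dodecahedron is not Eulerian, so Theorem \ref{tem:three} applies. The polar of a rational realization is the required polytope.
\end{proof}

\section{Concluding Remarks}\label{sec:rem}

The procedure in \cite{dobbins} decides realizability by work polynomial in the number of faces, followed by a question in the existential theory of the reals. The first stage can take exponential time even in codegree 1. For bounded codegree we can avoid it and locate the problem exactly.

\begin{cor}
Fix $k$, and consider deciding whether a relation of codegree at most $k$ is realizable, with no restriction on the dimension. This takes polynomial time if $k\leq 3$, and is complete for the existential theory of the reals if $k\geq 4$.
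\end{cor}

\begin{proof}
It is easy to check that a relation is reduced. With $m$ vertices there are at most $m^k$ critical faces, each of bounded size. So condition (1) of Theorem \ref{tem:local} can be checked in polynomial time. Condition (2) is a system of polynomially many equations, of degree at most $k^2$, in at most $km$ positive unknowns.

Hardness for $k=4$ is the known combination of Mn\"ev's theorem with the Lawrence construction \cite{mnev,om}. It is hard to decide whether a rank 3 oriented matroid without loops or coloops is realizable. Given one, take two elements $e^+,e^-$ for each of its elements $e$, and take as vertices the pairs $e^+e^-$ and the signed circuits. This relation is reduced and has codegree at most 4. In a Gale diagram, $g_{e^-}$ is a negative multiple of $g_{e^+}$, so a diagram exists exactly when the oriented matroid is realizable.

For $k\leq 3$, carry out the three reductions in the proof of Theorem \ref{tem:three}. Before deleting a redundant element $a$, check \eqref{eq:red} and check that the sets $v\setminus\{a\}$ are distinct and form a clutter. Accept an irreducible piece if it has one element or is the grid. Also accept it if it is a family of triples that satisfies \eqref{eq:plane} and is not $\mc{H}$, or if it has a pair and the construction in Lemma \ref{lem:plane} produces a Gale diagram of it. Reject otherwise. A realizable relation passes all these tests. Conversely, once the tests are passed, the diagrams of the pieces can be assembled without any use of the diamond condition.
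\end{proof}

When vertices miss many facets, $I$ itself is often critical. Theorem \ref{tem:local} then weakens only the combinatorial half of Dobbins's criterion. In particular, we do not settle the complexity of realizability for unrestricted relations, or of the polyhedral verification problem discussed in \cite{slack,jz}.

In terms of Gale diagrams, Lemma \ref{lem:irred} says that the only irreducible diagram of codegree 3 that does not fit in a plane is the grid, which needs dimension 4. We do not know whether codegree 4 admits a similar reduction to diagrams of bounded dimension.

\end{document}
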